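# On the Capacity of Noisy Computations That Share One Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Simon's model of noisy computation, the encoder is designed for the function to be computed. This paper asks what happens if the input is encoded first, and one of several instructions is then applied to the whole block. Alphabets are finite, devices are memoryless and inputs are uniform.

For two instructions, a test on pairs of letters decides whether the capacity is positive. For the four one-bit operations OR, XOR, AND and ADD, no algorithm decides this from the tables of the device, even under symmetric noise of any fixed rational level $0<\epsilon<1$. From each finite tile set we build a device on which each operation alone has positive capacity. If the tiles cover the plane, the capacity with a shared encoder is the least of these four capacities. Otherwise it is zero. With general memoryless noise, three instructions already give undecidability. Moreover, no algorithm approximates the capacity from below.

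## I. Introduction and related works

Elias [1] asked whether noisy gates can compute reliably with a bounded number of gate uses per result. To keep the encoder and decoder from doing the work, he encoded the operands separately and required one-to-one decoding. Under these rules the AND gate has no positive capacity [1]–[4].

Simon [5] allows joint encoding, and lets the ideal function $f$ of the device $F$ differ from the desired function $g$. He requires an injective encoder $\mathcal U$ such that, on typical inputs, $f^n(\mathcal U(x))$ and $g^k(x)$ determine each other. The capacity he proposes is $\sup_X[\overline H(X)-\overline H(f(X)|F(X))]$.

This encoder is built from the fibres of $g$. In a processor, however, data are stored before the instruction is known. Spielman [6] stressed that a code should not depend on the computation, which could otherwise be hidden in it. Krishna and Zémor [7] showed that versatility has a price: linear codes with constant-depth circuits for enough encoded CNOT gates cannot have both constant rate and growing distance. The corresponding question in Simon's model seems not to have been raised. *If each instruction of a device has positive capacity, when can one encoder serve them all at a positive rate?*

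We show that this is easy to decide for two instructions and undecidable for three. With a fourth instruction, the noise can be symmetric and arbitrarily weak.

Undecidability is known for channels with memory [8] and for network coding [9]. Uncomputability was recently shown for Gaussian networks [10] and for the quantum capacity [11]. These last two capacities can be approximated from below, so a positive value has a finite certificate. For the memoryless devices studied here, even that fails.

The proof is a reduction from Berger's domino problem [12]. The idea of indexing tiles by $p$-adic valuations is due to Aanderaa and Lewis [13]. Greenfeld and Tao [14] enforce such a structure by dilation-invariant rules, and Lemma 2 is modelled on their approach. These works use two primes. An encoder could freeze one of two primes, so we use the positions of two successive nonzero digits of a single $5$-adic number.

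Larrauri [15] used tilings to prove that several properties of polymorphisms are undecidable, and each position of our encoders is an approximate polymorphism. His constructions can single out a unit increment. Here constant maps are always admissible, so the tiling has to be forced by the need to correct errors. Lemma 4 is a linearity test in the tradition of [16]; see [17] for related tests modulo 2.

Section II gives the model and settles two instructions. Section III builds the device, and Section IV analyses its possible encoders. The coding theorem, its converse and the undecidability statement are in Section V.

## II. Model for Noisy Computation with Several Instructions

Logarithms are in base 2, and $H_2$ is the binary entropy function. Let $\Theta$ be a finite set of instructions. The desired functions $g_\theta$ are defined on a finite set $A'$ with $|A'|\ge2$.

A *device* has a finite input alphabet $A$. For each $\theta$ it has an ideal function $f_\theta:A\to B_\theta$ and a memoryless channel $F_\theta(\cdot|a)$ with finite output alphabet. The noise is *$\epsilon$-symmetric* if $F_\theta$ outputs $f_\theta(a)$, except that with probability $\epsilon$ this value is replaced by a uniform element of $B_\theta$. Functions act on words letter by letter, and the input is uniform on $A'^k$.

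**Definition 1.** A *$(k,n,\eta)$-code* consists of a set $\Omega\subseteq A'^k$ of probability at least $1-\eta$, one injection $\mathcal U:\Omega\to A^n$, and a decoder for each $\theta$. For all $\theta$ and all $x,x'\in\Omega$ we require
$$f_\theta^n(\mathcal U(x))=f_\theta^n(\mathcal U(x'))\iff g_\theta^k(x)=g_\theta^k(x'),\tag{1}$$
and that the decoder recover $g^k_\theta(x)$ from $F_\theta^n(\mathcal U(x))$ with error probability at most $\eta$.

**Definition 2.** A rate $R$ is *achievable* if there are codes with $k\to\infty$, $\eta\to0$ and $\liminf \frac kn\log|A'|\ge R$. The *capacity* is the supremum of the achievable rates, or $0$ if there are none.

For one instruction this is the model of [5, Sec. IV], with $\Omega$ as the set of typical inputs. We do not impose its further requirement that codewords be conditionally typical.

Call a pair $(a,a')\in A^2$ *compatible* with $(x,x')\in A'^2$ if $f_\theta(a)=f_\theta(a')$ for every $\theta$ such that $g_\theta(x)=g_\theta(x')$.

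**Theorem 1.** *Let $|\Theta|\le2$. The capacity is positive if and only if, for all distinct $x,x'\in A'$:*

1. *some compatible pair has $a\ne a'$;*
2. *whenever $g_\theta(x)\neq g_\theta(x')$, some compatible pair has $f_\theta(a)\ne f_\theta(a')$, and some compatible pair has $F_\theta(\cdot|a)\ne F_\theta(\cdot|a')$.*

*Proof.* Take a code with $\eta<1/|A'|$. Some suffix $y$ has $xy,x'y\in\Omega$. By (1), the two codewords form a compatible pair at every position. Injectivity gives condition 1. Condition 2 follows from (1) and from $\eta<1/2$.

Conversely, for each nonconstant $g_\theta$ choose letters $x,x'$ that it separates. If possible, choose them so that the other function $g_{\theta'}$ does not separate them. Use the two pairs of condition 2 as binary alphabets, and write $g_\theta^k$ injectively on the first and with a good channel code on the second. This takes $O(k)$ positions.

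On these positions $f_{\theta'}$ is constant if the preferred choice was possible. Otherwise $g_\theta$ is a function of $g_{\theta'}$, so the outputs of $f_{\theta'}$ depend only on $g^k_{\theta'}$. Hence (1) holds for all inputs.

The encoder is now injective unless two distinct letters agree under every $g_\theta$. In that case, also write the input on a pair supplied by condition 1 for these letters. Every $f_\theta$ is constant on this pair. ∎

From now on $A'=\{0,1\}^2$. The desired functions are OR, XOR, AND, numbered $\theta=0,1,2$, and the integer sum ADD. The word $m\in\{0,1,2\}^k$ of sums has independent letters with law $(\frac14,\frac12,\frac14)$, of entropy $\frac32$. Put
$$X_\theta=\{i:m_i=\theta\},\qquad\theta=0,1,2 .$$
These sets partition $[k]=\{1,\dots,k\}$. Knowing the result of instruction $\theta$ is the same as knowing $X_\theta$.

## III. A Device Built from a Tile Set

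A *tile set* is a nonempty finite set $T$ with two relations $E_h,E_v\subseteq T^2$. A *tiling* is a map $t:\mathbb Z^2\to T$ such that, for all $a,d$,
$$(t(a,d),t(a+1,d))\in E_h,\qquad (t(a,d),t(a,d+1))\in E_v .$$
By compactness, a tiling exists if and only if arbitrarily large squares can be tiled. Berger's theorem [12] says that no algorithm decides whether a given tile set has a tiling.

Let $\mathbb Z_5$ denote the $5$-adic integers and let $Q=(\mathbb Z/25\mathbb Z)^\times$. For nonzero $x\in\mathbb Z_5$, let $v(x)$ be its valuation and put $u(x)=5^{-v(x)}x \bmod 25\in Q$. Congruences are modulo 5 unless stated otherwise. A triple $s=(s_0,s_1,s_2)\in Q^3$ is called

- *level* if $s_0+s_1+s_2=0$;
- *legal* if it is level or if, for some $\theta$, the two other entries add up to $0$ or to $-5s_\theta$;
- *flat* if it is level and congruent to $(1,2,2)$ or $(1,1,3)$;
- a *step* if it is congruent to $(1,2,3)$ and $s_1+s_2=-5$.

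A legal triple in which no two entries cancel modulo 5 is level. No triple $(\sigma,\sigma,\sigma)$ is legal.

Fix three systems of representatives of the nonzero residues modulo 5:
$$R_0=\{1,2,3,4\},\quad R_1=\{1,-3,3,4\},\quad R_2=\{1,2,-2,4\}.$$
A *label* is an element $\ell=(\rho,s,s',\tau)$ of $L=\mathbb F_5\times Q\times Q\times T$, and $\rho$ is its *residue*. Let $S\subseteq L^3$ be the set of triples of labels obeying the following rules, where $s$ and $s'$ denote the triples of second and third components.

**R1.** $\rho_0+\rho_1+\rho_2=0$, the triple $s$ is legal, and $s_\theta\equiv\rho_\theta$ whenever $\rho_\theta\ne0$.

**R2.** If $s_\theta=r+5y$ with $r\in R_\theta$ and $y\not\equiv0$, then $s'_\theta\equiv y$.

**R3.** If $s$ is flat or a step, then $s'$ is legal.

**R4.** If $s$ is flat and $s'$ is level, then $\tau_0=\tau_1$. If $s$ is a step and $s'$ is level, then $(\tau_1,\tau_0)\in E_h$. If $s$ is flat and $s'$ is a step, then $(\tau_1,\tau_0)\in E_v$.

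**Definition 3.** For $0<\epsilon<1$, the device $\mathcal D_T$ has input alphabet $S\times\{0,1\}^4$, $\epsilon$-symmetric noise, and ideal functions
$$f_\theta=\ell_\theta\in L\quad(\theta=0,1,2),\qquad f_{\rm ADD}=\rho_1+2\rho_2\in\mathbb F_5 .$$

The four spare bits serve only to make encoders injective.

The intended labels are as follows. Fix any map $t:\mathbb Z^2\to T$. For $x\in\mathbb Z_5\setminus\mathbb Z$, take $r\in R_\theta$ with $r\equiv u(x)$, and remove the last nonzero digit of $x$ by setting $x'=x-5^{v(x)}r\neq0$. Define
$$\Lambda_\theta(x)=\big(x\bmod5,\ u(x),\ u(x'),\ t(v(x),v(x'))\big).$$

**Lemma 1.** *Let $x_0,x_1,x_2\in\mathbb Z_5\setminus\mathbb Z$ have sum zero. If $t$ is a tiling, or if some $x_\theta\equiv4$, then $(\Lambda_\theta(x_\theta))_\theta\in S$.*

*Proof.* Consider any zero-sum triple of nonzero $5$-adic integers. If the three valuations are equal, its image under $u$ is level. Otherwise one valuation, at index $\theta$, exceeds the other two, which are equal. The other two values of $u$ then add up to $-5u(x_\theta)$ if the excess is one, and to $0$ if it is larger. So the image is always legal. It is level only if the valuations are equal, and a step only if $v(x_0)-1=v(x_1)=v(x_2)$.

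This gives R1, and R2 follows from the definition of $x'$. If $s$ is flat or a step, the removed terms $x_\theta-x'_\theta$ form one of the triples
$$5^a(1,-3,2),\qquad5^a(1,1,-2),\qquad5^a(5,-3,-2).$$
Each has sum zero, so the $x'_\theta$ have sum zero. This gives R3.

In the three cases of R4, the point $(v(x_0),v(x_0'))$ equals $(v(x_1),v(x_1'))$ plus $(0,0)$, $(1,0)$ and $(0,1)$ respectively. So R4 holds if $t$ is a tiling. If some $x_\theta\equiv4$, then $s$ is neither flat nor a step, and R4 is vacuous. ∎

In particular, every $\mathcal D_T$ computes the four operations letter by letter in the absence of noise. For a letter with sum $m$, take $x_\theta=\mathbf 1[m=\theta]-\frac13$. The residues are $4$ at index $m$ and $3$ elsewhere. Any obstruction is therefore due to the noise.

## IV. Structure of a Shared Encoder

The first lemma shows that legality propagates the $5$-adic structure from one scale to all finer scales.

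**Lemma 2.** *Let $e\ge0$, let $b_0,b_1,b_2\in\mathbb Z_5$ have sum zero, and put $D_\theta=\{x\in\mathbb Z:v(x-b_\theta)\ge e\}$. Suppose that maps $s_\theta:D_\theta\to Q$ send every zero-sum triple to a legal triple, and that $s_\theta(x)\equiv u(x-b_\theta)$ whenever $v(x-b_\theta)=e$. Then there are centres $c_\theta\equiv b_\theta \pmod{5^{e+1}}$ in $\mathbb Z_5$ with sum zero, and elements $w_j\equiv1$ of $Q$, such that*
$$s_\theta(x)=w_j\,u(x-c_\theta)\quad\text{whenever } v(x-c_\theta)=j,\ e\le j<\infty.\tag{2}$$

*Proof.* Replace the $b_\theta$ by integers with sum zero in the same classes modulo $5^{e+1}$. An affine change of variable then reduces to $e=0$ and $b_\theta=0$.

Call an integer prime to 5 a unit. For a unit $x$, write $s_\theta(x)=x+5h_\theta(x)$ with $h_\theta(x)\in\mathbb F_5$. A zero-sum triple of units has a level image, so
$$h_0(x_0)+h_1(x_1)+h_2(x_2)=0.\tag{3}$$
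If $x$, $y$ and $x+y$ are units, (3) gives $h_0(x+5)-h_0(x)=h_1(y+5)-h_1(y)$. Any two units $x$ have a common such $y$. Hence $h_0(x+5)-h_0(x)$ is a constant $\Delta_0$. Constants $\Delta_1,\Delta_2$ are obtained in the same way.

Put $h=h_0+h_1+h_2$. The three orderings of $(x,x,-2x)$ give $h_\theta(-2x)=h_\theta(x)-h(x)$, and summing gives $h(-2x)=-2h(x)$. Set $\alpha=h(1)/3$ and $\beta_\theta=h_\theta(1)-\alpha$, so that $\sum\beta_\theta=0$. By induction,
$$h_\theta(x)=\alpha x+\beta_\theta\quad\text{for }x=(-2)^j,\ j\ge0.$$
Thus $3\Delta_\theta=h_\theta(16)-h_\theta(1)=0$, and $h_\theta$ has period 5. Since $-2$ generates $\mathbb F_5^\times$, the formula holds for all units.

Choose integers $b'_\theta\equiv-5\beta_\theta\pmod{25}$ with sum zero, and put $w_0=1+5\alpha$. Then $s_\theta(x)=w_0(x-b'_\theta)$ for every unit $x$.

Now let $x_0=b_0'+5y$ with $y$ a unit. For any unit $x_1$ and $x_2=-x_0-x_1$, we have $s_1(x_1)+s_2(x_2)=-5y\ne0$. Legality leaves two possibilities: $s_0(x_0)\equiv y$ or $s_0(x_0)\equiv\pm x_1$. The second cannot hold for both $x_1=1$ and $x_1=2$, so $s_0(x_0)\equiv y$. The other indices are symmetric.

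In the original variable, we have proved (2) at scale $e$ with centres $b'_\theta\equiv b_\theta\pmod{5^{e+1}}$, and also the hypothesis of the lemma for $(e+1,b')$. Iterate. Later stages move the centres by multiples of $5^{e+2}$, which does not affect (2) at scale $e$. The centres converge to the required $c_\theta$. ∎

A *solution* on $I\subseteq\mathbb Z$ is a triple of maps $\ell_\theta:I\to L$ that sends every zero-sum triple into $S$, and whose residues have the form $\rho_\theta(x)=\lambda x+\beta_\theta$ with $\lambda\ne0$ in $\mathbb F_5$.

**Lemma 3.** *If there is a solution on $\mathbb Z$, then $T$ has a tiling.*

*Proof.* By R1, $\sum\beta_\theta=0$. Choose integers $\nu\equiv\lambda^{-1}$ and $b_\theta\equiv\beta_\theta$ with $\sum b_\theta=0$. Replacing $\ell_\theta(x)$ by $\ell_\theta(\nu(x-b_\theta))$, we may assume $\rho_\theta(x)\equiv x$. By R1, Lemma 2 applies to the components $s_\theta$ with $e=0$ and initial centres $0$. Let $c_\theta$ and $w_a$ be as in (2), and put
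$$D_\theta(a,r)=\{x\in\mathbb Z:x\equiv c_\theta+5^ar \!\!\pmod{5^{a+1}}\},\qquad a\ge0 .$$

*The second digit.* Let $(r_0,r_1,r_2)$ be $(1,-3,2)$ or $(1,1,-2)$. Let $\hat w_a$ be an integer inverse of $w_a$ modulo 25, and set $b_\theta=c_\theta+5^a\hat w_ar_\theta$. These numbers have sum zero. A point $x=b_\theta+5^{a+1}y$ of $D_\theta(a,r_\theta)$ has $s_\theta(x)=r_\theta+5y$. So $s$ is flat on zero-sum triples from these three sets.

By R2 and R3, Lemma 2 applies to the components $s'_\theta$ on these sets, with $e=a+1$. The first choice of $(r_\theta)$ gives centres $z_0(a),z_1(a),z_2(a)$, with sum zero, for $D_0(a,1)$, $D_1(a,-3)$ and $D_2(a,2)$. From the second choice we keep only the centre $z_3(a)$ for $D_2(a,-2)$.

*Alignment of consecutive scales.* Let $x_0\in D_0(a+1,1)$ and $x_1\in D_1(a,-3)$. Then $x_2=-x_0-x_1$ lies in $D_2(a,-2)$. We have $s\equiv(1,2,3)$ and
$$s_1+s_2=-w_a5^{-a}(x_0-c_0)=-5 .$$
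So $s$ is a step, and $s'$ is legal by R3. We claim that
$$z_0(a+1)+z_1(a)+z_3(a)=0.\tag{4}$$
Suppose not. For $x_0$ and $x_1$ close enough to their centres, $x_2-z_3(a)$ stays near a nonzero number, so $s_2'(x_2)$ has a fixed value $\sigma$ by (2). Again by (2), $s_0'$ and $s'_1$ take every value of $Q$ arbitrarily near their centres. We can therefore obtain $s'=(\sigma,\sigma,\sigma)$, which is not legal. This proves (4).

*The tiling.* For $d>a$ and $\theta=0,1$, let
$$\Sigma_\theta(a,d)=\{x\in\mathbb Z:v(x-z_\theta(a))=d\}.$$
Take $x_\theta\in\Sigma_\theta(a,d)$ with $u(x_0-z_0(a))+u(x_1-z_1(a))\not\equiv0$, and complete them to a zero-sum triple. Then $s$ is flat and $s'$ is level, so $\tau_0(x_0)=\tau_1(x_1)$. Any two points of one of these sets have a common such partner in the other. Hence $\tau_0$ on $\Sigma_0(a,d)$ and $\tau_1$ on $\Sigma_1(a,d)$ equal a single tile $t(a,d)$.

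Next take $x_0\equiv z_0(a)+5^{d+1}$ and $x_1\equiv z_1(a)-3\cdot5^d$ modulo $5^{d+2}$. Then $s$ is flat and $s'$ is a step, so $(t(a,d),t(a,d+1))\in E_v$.

Finally, for $d>a+1$, take $x_0\equiv z_0(a+1)+5^d$ and $x_1\equiv z_1(a)+5^d$ modulo $5^{d+1}$. Then $s$ is a step. By (4), the legal triple $s'$ is congruent to $(1,1,3)$, so it is level. Therefore $(t(a,d),t(a+1,d))\in E_h$.

Thus $t$ tiles the region $d>a\ge0$, which contains arbitrarily large squares. ∎

An actual encoder need not come from maps on $\mathbb Z$, and it obeys (1) only on $\Omega$. The next two lemmas bridge this gap. Probabilities refer to the random word of sums $m$.

**Lemma 4.** *Let $r_0,r_1,r_2$ map subsets of $[k]$ to $\mathbb F_5$. Suppose that the equation $\sum_\theta r_\theta(X_\theta)=0$ fails with probability at most $\eta$. Then there are $\lambda_i,\beta_\theta\in\mathbb F_5$ such that, for each $\theta$,*
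$$r_\theta(X_\theta)=\beta_\theta+\sum_{i\in X_\theta}\lambda_i\tag{5}$$
*except with probability at most $300\eta$.*

*Proof.* For $\theta\ne\theta'$, the indicators of $m_i=\theta$ and $m_i=\theta'$ have maximal correlation at most $1/\sqrt3$. Maximal correlation is unchanged by taking independent copies [18], so the same bound holds for $X_\theta$ and $X_{\theta'}$. This has the following consequence.

(W) *If a function of $X_\theta$ and a function of $X_{\theta'}$ differ with probability at most $\gamma$, the first equals a constant except with probability at most $3\gamma$.*

Indeed, let $I_c,J_c$ be the indicators that the two functions take the value $c$. Then
$$2\gamma\ge\sum_c\mathbb E(I_c-J_c)^2\ge\tfrac23\sum_c\operatorname{Var}I_c\ge\tfrac23\big(1-\max_c\mathbb EI_c\big).$$

Put $\delta=1/100$. We may assume $\eta<\delta$. Call a prefix of $m$ *good* if, given this prefix, the equation fails with probability at most $\delta$. Call a word *sound* if all its prefixes, including itself, are good. By Doob's maximal inequality, $m$ is sound with probability at least $1-100\eta$. Conditioning on one letter multiplies a probability by at most 4.

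*Increments.* Let $p$ be good and $i>|p|$. Given $p$, the equation holds for all three values of $m_i$ except with probability $4\delta$. When it does, the three increments
$$r_\theta(X_\theta\cup\{i\})-r_\theta(X_\theta\setminus\{i\})$$
are equal. By (W), they all equal a constant $\lambda_i(p)$ except with probability $16\delta$.

If $p'$ is a good one-letter extension of $p$ and $i>|p'|$, then $\lambda_i(p')=\lambda_i(p)$, because $64\delta+16\delta<1$. So $\lambda_i(p)$ has the same value $\lambda_i$ for all sound $p$ with $|p|<i$. Put $q_\theta(m)=r_\theta(X_\theta)-\sum_{i\in X_\theta}\lambda_i$.

*Errors do not accumulate.* Let $m,m'$ be sound words with the same set $X_2$, and let $p,p'$ be their prefixes of length $l$. For a random suffix $y$, set $e_l=\Pr[q_0(py)\ne q_0(p'y)]$. Except with probability $2\delta$,
$$q_0(py)-q_0(p'y)=q_1(p'y)-q_1(py).$$
By (W), either $e_l\le6\delta$ or $e_l\ge1-6\delta$.

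To pass from $l$ to $l+1$, first fix the next letter to $m_{l+1}$ in both words, then change it to $m'_{l+1}$ in the second. This gives $e_{l+1}\le4e_l+16\delta$. Since $e_0=0$ and $40\delta<1-6\delta$, induction gives $e_l\le6\delta$ for all $l$. At $l=k$ this means $q_0(m)=q_0(m')$.

Thus $q_0$, a function of $X_0$, agrees on sound words with a function of $X_2$. By (W), it is constant except with probability $300\eta$. The same argument applies to $q_1$ and $q_2$. ∎

**Lemma 5.** *Suppose that $T$ has no tiling. There are $K$ and $\eta_0>0$, depending only on $T$, with the following property. Let $\phi_\theta$ map subsets of $[k]$ to $L$, with $(\phi_\theta(X_\theta))_\theta\in S$ except with probability $\eta<\eta_0$. Then at most $K$ of the weights $\lambda_i$ that Lemma 4 assigns to the residues of the $\phi_\theta$ are nonzero.*

*Proof.* By Lemma 3 and König's lemma, there is $N\ge1$ with no solution on $\{-N,\dots,N\}$. Take $K$ large in terms of $N$ and $|L|$, and put $\eta_0=4^{-K-1}/901$.

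Suppose that $\lambda_i\ne0$ on a set $I$ of size $K+1$. Membership in $S$ and the three identities (5) hold together except with probability $901\eta<4^{-K-1}$. So the letters outside $I$ can be fixed in such a way that they hold for every choice of the letters in $I$. Regard the $\phi_\theta$ as maps on subsets of $I$.

For large $K$, Ramsey's theorem gives a set $I'\subseteq I$ of size $3N$ on which $\lambda_i$ is constant, and such that
$$(\phi_0(Y),\phi_1(Y),\phi_2(I\setminus Y))=(\psi_0(|Y|),\psi_1(|Y|),\psi_2(|Y|))$$
depends only on $|Y|$ for $Y\subseteq I'$. Taking two disjoint subsets of $I'$ shows that $(\psi_0(i),\psi_1(j),\psi_2(i+j))\in S$ whenever $i,j\ge0$ and $i+j\le3N$. Hence
$$\ell_0(x)=\psi_0(N+x),\quad\ell_1(x)=\psi_1(N+x),\quad\ell_2(x)=\psi_2(2N-x)$$
is a solution on $\{-N,\dots,N\}$, a contradiction. ∎

## V. A coding theorem and its converse

Fix $0<\epsilon<1$. Let
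$$C_\epsilon=\log5-H_2(4\epsilon/5)-8\epsilon/5>0$$
be the Shannon capacity of $\epsilon$-symmetric noise on $\mathbb F_5$.

**Theorem 2.** *For every $T$, each instruction of $\mathcal D_T$ taken alone has capacity at least $\frac43C_\epsilon$, with equality for ADD. If $T$ has a tiling, the four instructions together have capacity $\frac43C_\epsilon$.*

*Proof.* For any sequence of codes computing ADD with $\eta\to0$, Fano's inequality gives $\frac32k\le nC_\epsilon+o(k)$. The rate $2k/n$ is therefore asymptotically at most $\frac43C_\epsilon$.

Let $t$ be a tiling, and let $k/n$ tend to a positive limit below $\frac23C_\epsilon$. Draw an $n\times k$ matrix $W$ with independent uniform entries in $\{0,\dots,4\}$. At position $j$ form
$$\xi_\theta=\gamma_\theta+\sum_{i\in X_\theta}W_{ji},\qquad\gamma_0=\gamma_1=\tfrac13,\quad\gamma_2=-\tfrac23-\sum_iW_{ji}.$$
These numbers lie in $\mathbb Z_5\setminus\mathbb Z$ and have sum zero. By Lemma 1, the encoder may write the labels $\Lambda_\theta(\xi_\theta)$. Since $2k\le4n$ for large $n$, it can also copy the input into the spare bits, which makes it injective. Each ideal output depends only on the corresponding result.

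The decoders read only residues. Up to a known shift, each observes $WM$ plus additive noise over $\mathbb F_5$, where $M$ is $m$ or the indicator word of $X_\theta$. The letters of $M$ have entropy at most $\frac32$, and those of the noise have entropy $\log5-C_\epsilon$.

A decoder looks for the unique typical word $M$ whose implied noise is typical. There are at most
$$2^{3k/2+n(\log5-C_\epsilon)+o(n)}$$
typical pairs of a word and a noise. A pair with a wrong word explains the observation with probability $5^{-n}$ over $W$. So the mean error probability tends to zero.

Fix $W$ such that the four average error probabilities add up to at most $\eta^2$, where $\eta\to0$. Let $\Omega$ be the set of inputs whose four error probabilities add up to at most $\eta$. By Markov's inequality it has probability at least $1-\eta$. Two inputs of $\Omega$ with equal ideal outputs induce the same law at the decoder, so their results are equal once $\eta<1/2$. This completes (1).

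For a single instruction and arbitrary $T$, use the triples of Lemma 1 with an entry congruent to 4. Every zero-sum pattern of residues containing a 4 occurs: add $(\frac53,\frac53,-\frac{10}3)$ to a zero-sum triple of integers with that pattern. Among these triples each $\rho_\theta$ takes all five values, and so does $\rho_1+2\rho_2=\rho_2-\rho_0$. The encoder can therefore write $WM$ directly, using one fixed triple for each value, and the same analysis applies. ∎

**Theorem 3.** *If $T$ has no tiling, the four instructions of $\mathcal D_T$ together have capacity zero.*

*Proof.* Suppose there are codes with $n=O(k)$, $k\to\infty$ and $\eta\to0$. Extend each encoder arbitrarily outside $\Omega$.

Fix a position $j$. By (1), on $\Omega$ the label $\ell_\theta$ at this position is a function $\phi_\theta(X_\theta)$. Extend these functions arbitrarily. They satisfy the hypothesis of Lemma 5 once $\eta<\eta_0$.

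Let $M$ be the random word of sums, and let $Y_j$ be the ideal ADD output at position $j$. By Lemmas 4 and 5, except with probability $601\eta$, it equals
$$\tilde Y_j=\beta_{j1}+2\beta_{j2}+\sum_i\lambda_{ji}M_i,$$
where at most $K$ weights $\lambda_{ji}$ are nonzero.

Subject $Y$ and $\tilde Y$ to the same random replacements, obtaining $Z$ and $\tilde Z$. The decoder recovers $M$ from $Z$ except with probability $2\eta$. By Fano's inequality, for small $\eta$,
$$\begin{aligned}H(M|\tilde Z)&\le H(M|Z)+H(Z|\tilde Z)\\&\le1+2\eta k\log3+n\big(H_2(601\eta)+601\eta\log5\big)=o(k).\end{aligned}\tag{6}$$

Let $d_i$ be the number of positions $j$ with $\lambda_{ji}\ne0$, so that $\sum d_i\le Kn$. With probability $\epsilon^{d_i}$, all these positions are replaced. In that event $\tilde Z$ and the other letters of $M$ carry no information on $M_i$. Writing $E$ for the set of replaced positions, the chain rule and convexity give
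$$H(M|\tilde Z)\ge\sum_iH(M_i|M_{\ne i},\tilde Z,E)\ge\tfrac32\sum_i\epsilon^{d_i}\ge\tfrac32k\,\epsilon^{Kn/k}.$$
Since $n=O(k)$, this contradicts (6). ∎

**Corollary 4.** *Consider either of the following classes of devices:*

1. *devices for OR, XOR, AND and ADD with $\epsilon$-symmetric noise, for a fixed rational $0<\epsilon<1$;*
2. *memoryless devices for OR, XOR and AND with rational transition probabilities.*

*No algorithm decides from the tables of such a device whether its capacity is positive. No algorithm produces from these tables a sequence of rationals whose supremum is the capacity.*

*Proof.* The tables of $\mathcal D_T$ are computable from $T$. By Theorems 2 and 3, its capacity is positive exactly when $T$ has a tiling.

For the second class, take $\epsilon$ rational and delete ADD. Keep the three ideal functions, but let the AND channel deliver only the noisy residue. The code of Theorem 2 still works, since its decoders read only residues. The proof of Theorem 3 applies with $M$ the word of AND results, $Y_j$ the residue $\rho_2$ at position $j$, and $\tilde Y_j=\beta_{j2}+\sum_i\lambda_{ji}M_i$. The entropy $\frac32$ becomes $H_2(1/4)$. So the same equivalence holds.

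The first claim now follows from Berger's theorem. For the second, search in parallel for a positive term of the sequence and for a square that cannot be tiled. Exactly one search would end, and this would decide the domino problem. ∎

## VI. Discussion and conclusion

For general memoryless noise, three is the least number of instructions for which positive capacity is undecidable. Corollary 4 also rules out any general formula for the capacity as a supremum, over block lengths, of uniformly computable entropy expressions. In channel coding, one good finite code certifies a positive rate, because an outer code removes the remaining errors. Here the outer code would itself have to satisfy (1) for every instruction, and Lemma 5 bounds the length of the parity checks available for ADD.

Two features of the model matter. First, the same instruction acts at all positions, as in [1]. If positions could be switched off according to the instruction, the encoder could store each result in its own positions. Second, the device functions differ from the desired ones, a freedom provided by the model of [5], and their alphabets grow with $T$. The case $f_\theta=g_\theta$ is not settled here, nor is the case of three instructions under symmetric noise.
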